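# Finite-Time Averaging with Constant Weights in KCS Star Networks with Two or at Least Four Branches

Claude

*Autonomous unpublished manuscript*

*Abstract*—A *K*-cored symmetric (KCS) star joins $n$ path branches of $m$ nodes to $k$ parallel central nodes. With symmetric weights, extra central nodes improve distributed averaging only gradually. We ask what they achieve when the weights may be nonsymmetric and of either sign. For every $m\ge1$, every $k\ge2$, and $n=2$ or $n\ge4$, we prove that a constant real weight matrix with unit row and column sums can have any prescribed stable spectrum besides the eigenvalue one. In particular, the memoryless linear iteration can return the exact average after $N-1$ steps, where $N=nm+k$. This is impossible with one central node. For $n=k=2$ the network has a single cycle, and the running time is its diameter plus one. We also prove that, for fixed $n$ and $k$, averaging in $O(m)$ steps forces a transient that is exponentially large in $m$. The case $n=3$ remains open.

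## I. INTRODUCTION

In distributed averaging, each node repeatedly replaces its state by a fixed linear combination of its own state and its neighbors' states. The design problem is to choose the coefficients so that all states approach the initial average quickly.

Jafarizadeh and Jamalipour [1] optimized symmetric weights on star networks with long branches. To relieve the bottleneck at the center, they introduced the KCS star, in which the central node is replaced by $k$ parallel copies. They found that the rate improves gradually with $k$, and stays behind that of a star whose branches are joined directly to one another. For all these networks, the number of iterations grows at least quadratically with the branch length.

Parallel central nodes have a second effect, which symmetric weights cannot use. A star is a tree, and on a tree every weight matrix that preserves consensus and the average is symmetric. A second central node creates cycles, around which weight can circulate. This freedom is confined to the core, and the edges inside the branches must remain symmetric. Can a circulation around two central nodes accelerate branches of arbitrary length?

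We show that it can, to the greatest possible extent. If there are two or at least four branches, two central nodes are enough to move every eigenvalue other than one to any stable position, including zero. The networks are bipartite, and the core does not grow with the branches. With two branches, a single cycle of length four controls the spectrum of an arbitrarily large network. We also show that this speed has an unavoidable price in the size of the intermediate states.

Section II reviews earlier work and Section III fixes the model. Section IV states the results. Section V proves the spectral theorem, Section VI proves the transient bound, and Section VII concludes.

## II. RELATED WORK

Xiao and Boyd [2] formulated the design problem for general real weights and showed that its symmetric version is a semidefinite program. The results on KCS stars in [1], [3] concern that version.

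Exact averaging in finite time is possible on every connected graph if nodes store past states [4] or the weights vary with time [5]. For one constant matrix, the closest work is that of Delvenne, Carli and Zampieri [6]. They obtain finite-time averaging on de Bruijn graphs, which are directed, have logarithmic diameter, and are chosen for this purpose. Here the graph is prescribed, and for long branches almost all its edges are bridges.

Nonsymmetric Laplacians with prescribed spectra have been constructed on paths [7], and banded Laplacians with spectrum $\{0,1,\dots,1\}$ are studied in [8]. Averaging also requires zero column sums. On a path this forces symmetry (Proposition 1), so the freedom used in [7] is unavailable.

Our problem resembles pole placement by static output feedback. Wang [9] proved that a generic system can be assigned arbitrary poles when the number of feedback gains exceeds its order; see also [10]. That theorem cannot apply here. The core has fewer than $2nk$ free weights, whereas there are $nm+k-1$ eigenvalues to place, so the branch weights must solve almost all the equations. We borrow from [9] the idea of perturbing a degenerate high-gain feedback. Expansions in squared solutions, as in Lemmas 1 and 2, are a classical tool of inverse spectral theory [11]. Section VI uses Carne's Chebyshev expansion [12].

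## III. DISTRIBUTED CONSENSUS AVERAGING ALGORITHM

The KCS star of order $(m,n,k)$ has $n$ branches and $k$ central nodes. Each branch is a path with nodes $1,\dots,m$, where node $1$ is the *leaf* and node $m$ is the *root*. Every root is adjacent to every central node, and there are no other edges. Put $N=nm+k$ and $J=\mathbf 1\mathbf 1^T/N$. The case $k=1$ is the symmetric star of [1].

A real matrix $W$ is *admissible* if

$$W\mathbf 1=\mathbf 1,\qquad \mathbf 1^TW=\mathbf 1^T,$$

and $W_{ij}=0$ for distinct nonadjacent nodes $i,j$. The iteration $x(t+1)=Wx(t)$ converges to the average exactly when the $N-1$ eigenvalues of $W$ on $\mathbf 1^\perp$ lie in the open unit disc [2]. Their largest modulus is the second largest eigenvalue modulus (SLEM). All matrix norms below are spectral norms.

## IV. MAIN RESULTS

### A. One Central Node

**Proposition 1.** *If $W$ is admissible and $\{i,j\}$ is a bridge, then $W_{ij}=W_{ji}$.*

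*Proof.* Let $S$ be the side of the bridge containing $i$. The sum of the rows indexed by $S$, minus the sum of the columns indexed by $S$, has total $W_{ij}-W_{ji}$. This total is $|S|-|S|=0$. ∎

For $k=1$, every admissible matrix is therefore symmetric, so the symmetric optimum studied in [1] is also the unrestricted optimum. Moreover, $W^t=J$ would force $W=J$, which is not admissible when $n\ge2$.

### B. Two or More Central Nodes

**Theorem 1.** *Let $m\ge1$, $k\ge2$, and $n=2$ or $n\ge4$. Let $z_1,\dots,z_{N-1}$ be points of the open unit disc, closed under conjugation as a multiset. Then the KCS star of order $(m,n,k)$ has an admissible matrix with eigenvalues $1,z_1,\dots,z_{N-1}$.*

Taking all $z_j=0$ and applying the Cayley–Hamilton theorem on $\mathbf 1^\perp$ gives the following.

**Corollary.** *Under the same assumptions on $(m,n,k)$, the least SLEM is zero, and some admissible matrix satisfies $W^{N-1}=J$.*

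**Remark 1.** For $n=k=2$, the network is a four-cycle with two tails and has diameter $2m$. The corollary gives exact averaging in $2m+1$ steps. No algorithm that communicates along edges can use fewer than $2m$. By Proposition 1, the single cycle cannot be dispensed with.

### C. The Price of Speed

**Theorem 2.** *Let $m\ge4$, let $n,k\ge1$, and put $\ell=\lfloor m/2\rfloor$. Suppose $W$ is admissible and $\|W^t-J\|\le 1/(2N)$. Then $K=\max_{0\le s\le t}\|W^s\|$ satisfies*

$$\ln K\ \ge\ \frac{(\ell-1)^2/(2t)-\ln(4Nt)}{2+t/\ell}.\tag{1}$$

**Remark 2.** Nonnegative admissible matrices and convergent symmetric ones have $K=1$. They therefore need $t\ln(4Nt)\ge(\ell-1)^2/2$. In the other direction, fix $n$ and $k$ and let $m\to\infty$. Any matrix as in the corollary has

$$\ln K\ge(1-o(1))\,\frac{m}{16n(n+1)}.$$

## V. PROOF OF MAIN RESULTS

We first reduce Theorem 1 to an identity between rational functions. We then make the branches nearly identical in groups of two or three. Finally, we separate the groups in scale, after which the equations for the branch weights become linear.

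### A. A Single Branch

For $r\in\mathbb R^m$, define polynomials in $\lambda$ by $\psi_1=1$, $F_0=0$, and

$$F_j=F_{j-1}+\psi_j,\qquad \psi_{j+1}=\psi_j-\lambda r_jF_j\qquad(1\le j\le m).\tag{2}$$

Put

$$F=F_m,\qquad D=\psi_{m+1},\qquad f=F/D,\qquad R_i=r_i+\dots+r_m.$$

Then $D(0)=1$ and $f(0)=m$.

Suppose all $r_j\ne0$. Let $\Lambda_r$ be the Laplacian of the path with weight $1/r_j$ on $\{j,j+1\}$, with $\alpha=1/r_m$ added to its last diagonal entry. By (2),

$$(\Lambda_r-\lambda I)(\psi_1,\dots,\psi_m)^T=\alpha D\,e_m.$$

Hence $D=\det(I-\lambda\Lambda_r^{-1})$ and $f=\alpha e_m^T(\Lambda_r-\lambda I)^{-1}\mathbf 1$.

Each step of (2) has determinant one, and so preserves Wronskians. It follows that the derivative of $f$ with respect to $r$, in a direction $\delta$, is

$$\dot f[\delta]=\lambda\sum_{j=1}^m\delta_jF_j^2/D^2.\tag{3}$$

The next two lemmas are proved in the appendices.

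**Lemma 1.** *If $r_1,\dots,r_{m-1}\ne0$, the polynomials $\psi_j^2$ and $\lambda F_j^2$, $1\le j\le m$, form a basis of the polynomials of degree less than $2m$. Writing $[g]_i$ for the coefficient of $\psi_i^2$ in $g$, we have*

$$[FD]_i=1,\qquad [F^2]_i=2(m-i)+1,\qquad \Big[\frac{FD-mD^2}{\lambda}\Big]_i=(2i-1)R_i,$$

$$\Big[\frac{1-D^2}{\lambda}\Big]_i=2R_i,\qquad \Big[\frac{\psi_m^2-D^2}{\lambda}\Big]_i=2r_m.$$

**Lemma 2.** *Fix nonzero real $r_1,\dots,r_{m-1}$. For all but finitely many $r_m$, the polynomials $F_1^2,\dots,F_m^2$ are linearly independent modulo $D$.*

### B. Reduction to a Scalar Identity

Put $\lambda_j=1-z_j$. Both $\tau=\sum\lambda_j$ and $d=\prod\lambda_j$ are positive.

The first two central nodes will carry all the asymmetry. The remaining $N-2$ nodes form the *inner network*, which has symmetric weights. Each branch has its own vector $r$, and $\alpha_i$ denotes the value of $1/r_m$ for branch $i$. If $k\ge3$, the central nodes $3,\dots,k$ receive nonzero weights only on their edges to roots $1$ and $2$.

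Let $\Lambda$ be the Laplacian of the inner network, with $\alpha_i$ added at root $i$. Put $\gamma=\sum\alpha_i$. Assume that $\Lambda$ is invertible and $\operatorname{tr}\Lambda+\gamma\ne0$. Define

$$f_i=\alpha_i\big[(\Lambda-\lambda I)^{-1}\mathbf 1\big]_{\text{root }i},\qquad f_0=2+\sum_{i=1}^nf_i,\qquad \Delta=\det(I-\lambda\Lambda^{-1}).$$

For a branch that is a component of the inner network, $f_i$ is the function $f$ above. Since $\Lambda\mathbf 1=\sum\alpha_ie_{\text{root }i}$, we have $f_0(0)=N$. Also $f_i=-\alpha_i/\lambda+O(\lambda^{-2})$ at infinity. Put

$$\sigma=\frac{\tau}{\operatorname{tr}\Lambda+\gamma},\qquad \eta=\frac{N\sigma^{N-1}\det\Lambda}{4d},\qquad T=\prod_{j}\Big(1-\frac{\sigma\lambda}{\lambda_j}\Big).\tag{4}$$

For $B,c\in\mathbb R^n$, with $c_1=c_2=0$ if $k\ge3$, define

$$G=\frac{f_0-NT/\Delta}{\lambda}-2\eta f_0-f_0\sum_i c_iB_if_i-\Big(2-\sum_i c_if_i\Big)\sum_iB_if_i.\tag{5}$$

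Products of functions $f_i$ from the same component cancel in (5). There is no pole at zero, and the choice of $\eta$ makes $G$ vanish at infinity. Thus $\Delta G$ is a polynomial of degree less than $N-2$, and $G\equiv0$ is a system of $N-2$ real equations.

**Lemma 3.** *Suppose $G\equiv0$, and put $a_i=1+c_i$. Then*

$$\sum\alpha_ia_iB_i=\eta\gamma-1.\tag{6}$$

*If also $\eta\,(\sum\alpha_ia_i)(\sum\alpha_iB_i)>0$, the conclusion of Theorem 1 holds.*

*Proof.* Put $b_i=B_i/\eta$ and $E=1/\eta$. The identity $G\equiv0$ reads

$$f_0\Big(E-2\lambda-\lambda\sum a_ib_if_i\Big)+\lambda\Big(\sum a_if_i\Big)\Big(\sum b_if_i\Big)=\frac{NT}{\eta\Delta}.\tag{7}$$

At infinity, the left side is $-4\lambda+2E+2\gamma+2\sum\alpha_ia_ib_i+O(1/\lambda)$. The roots of $T$ sum to $\operatorname{tr}\Lambda+\gamma$, so the right side is $-4\lambda+4\gamma+O(1/\lambda)$. Hence $E=\gamma-\sum\alpha_ia_ib_i$, which is (6).

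Replacing $(a,b)$ by $(sa,b/s)$ changes neither this relation nor (7). By the sign hypothesis, a real $s$ can be chosen so that

$$\sum\alpha_ia_i=\sum\alpha_ib_i.\tag{8}$$

Extend $\Lambda$ to an $N\times N$ matrix $L$ as follows, with the upper sign for central node 1 and the lower sign for central node 2:

$$L_{\text{root }i,\ \text{center}}=-\alpha_i(1\pm a_i)/2,\qquad L_{\text{center},\ \text{root }i}=-\alpha_i(1\pm b_i)/2.$$

Choose the two new diagonal entries to make the row sums zero. By (8), all column sums are zero as well.

To compute $\det(L-\lambda I)$, give the two central nodes the values $y\pm\zeta$ and eliminate the inner network. The vector $a$ is constant on each component, so root $i$ takes the value $(y+a_i\zeta)(1+\lambda f_i/\alpha_i)$. By (8), the sum and difference of the two remaining rows are

$$-\lambda\Big(f_0\,y+\zeta\sum a_if_i\Big),\qquad -\lambda y\sum b_if_i+\Big(E-2\lambda-\lambda\sum a_ib_if_i\Big)\zeta.$$

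Their determinant is $-\lambda$ times the left side of (7). Therefore $\det(L-\lambda I)$ is a nonzero multiple of $\lambda T$. The matrix $W=I-\sigma L$ is admissible and has the required spectrum. ∎

### C. Nearly Identical Branches

Divide the branches, in order, into $p=\lfloor n/2\rfloor$ groups. All groups are pairs, except that the last is a triple when $n$ is odd. Since $n\ne3$, the first group is a pair. Let $n_g$ be the size of group $g$.

Group $g$ has parameters $r^g,\delta^g\in\mathbb R^m$ and $v_g\in\mathbb R$. The last group also has $u\in\mathbb R$ and $\theta\in\mathbb R^m$, with $\theta=0$ if it is a pair. For small $\varepsilon\neq0$, assign the following data.

| Member of group $g$ | Vector $r$ | $B_i$ | $c_i$ |
|---|---|---|---|
| First member of a pair | $r^g$ | $1/\varepsilon$ | $0$ |
| First two members of a triple | $r^p\pm\varepsilon\theta$ | $1/(2\varepsilon)$ | $\pm1$ |
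| Last member | $r^g-\varepsilon\delta^g$ | $v_g-1/\varepsilon$ | $-\varepsilon u$ if $g=p$, otherwise $0$ |

Central node $h\ge3$ has weight $\omega_h+\varepsilon\kappa_h$ to root 1 and weight $\omega_h$ to root 2. When $n=2$ and $k\ge3$, we take $u=0$.

Every occurrence of $1/\varepsilon$ in (5) is then part of a difference quotient. The coefficients of $\Delta G$ therefore extend smoothly to $\varepsilon=0$, where $G$ becomes

$$G_0=\frac{f_0-NT/\Delta}{\lambda}-2\eta f_0-f_0\big(uf^p+\dot f^p[\theta]\big)-2\sum_{g=1}^p(\varphi^g+v_gf^g).\tag{9}$$

Here $f^g$ is the common value of $f_i$ in group $g$, and $\varphi^g=\dot f^g[\delta^g]$. The one exception is $g=1$ with $k\ge3$, where $\varphi^1$ is the $\varepsilon$-derivative of $f_1-f_2$ at zero.

Call a solution of $G_0\equiv0$ *regular* if the coefficients of $\Delta G_0$ have a nonsingular Jacobian with respect to some $N-2$ of the parameters. From now on, $\alpha=1/r^p_m$.

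**Lemma 4.** *Theorem 1 follows if there is a regular solution with*

$$\eta\gamma\,\big(\eta\gamma-1-u\alpha+\theta_m\alpha^2\big)>0.\tag{10}$$

*Proof.* The implicit function theorem gives solutions of $G\equiv0$ for small $\varepsilon\ne0$. As $\varepsilon\to0$, we have $\sum\alpha_ia_i\to\gamma$ and $\sum\alpha_ic_iB_i\to u\alpha-\theta_m\alpha^2$. By (6), $\sum\alpha_iB_i$ tends to the bracket in (10). Lemma 3 now applies. ∎

### D. Two Branches and Two Central Nodes

Let $n=k=2$, so that $N=2m+2$. Set $u=1$ and $r_m=s$. The unknowns are $r_1,\dots,r_{m-1}$, $v$ and $\delta$.

For nonzero $r_1,\dots,r_{m-1}$, (4) gives $\sigma=\tau s/(4+O(s))$ and $\eta=O(s^{N-3})$. Both are smooth at $s=0$ and vanish there. So $D^2G_0$ extends smoothly to $s=0$, where it equals

$$2\frac{FD-mD^2}{\lambda}-N\frac{1-D^2}{\lambda}-2F^2-2(1+v)FD-2\lambda\sum_j\delta_jF_j^2.$$

By Lemma 1, its $\psi_i^2$ coefficients vanish exactly when

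$$(2i-1-N)(R_i+1)=v-1\qquad(1\le i\le m).$$

Since $R_m=0$, this is a nonsingular linear system in $v,R_1,\dots,R_{m-1}$. Its solution is

$$v=-2,\qquad R_i=\frac{3}{N+1-2i}-1.$$

In particular, $r_i=R_i-R_{i+1}\ne0$ for $i<m$. The coefficient of $\lambda F_j^2$ is $-2\delta_j$ plus a function of the other unknowns, and so determines $\delta_j$. The full Jacobian is block triangular and nonsingular. Hence there is a regular solution for all small $s\ne0$.

Take $s<0$. Then $\sigma<0$, $N-1$ is odd, and $\det\Lambda$ is a nonzero square, so $\eta<0$. Also $\gamma=2/s$, and the bracket in (10) is $-1/s+O(1)$. Thus (10) holds.

### E. Separation of Scales

Now assume $(n,k)\ne(2,2)$. Fix distinct nonzero numbers $\omega_3,\dots,\omega_k$. For small $q>0$, substitute

$$r^g=q^g\rho^g,\quad \delta^g=q^{2g}\hat\delta^g,\quad v_g=q^g\hat v_g,\quad u=q^p\hat u,\quad \theta=q^{2p}\hat\theta.$$

The numbers $\hat v_g$ and $\hat u$ will be fixed. The $N-2$ unknowns are $\rho^g$, $\hat\delta^g$, $\kappa_h$, and, for odd $n$, $\hat\theta$. We work near values for which all $\rho^g_i\ne0$ and $\sum_i1/\rho^p_i\ne0$.

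The zeros of $\Delta$ fall into *zones*. In the variable $\mu=q^g\lambda$, zone $g\ge1$ contains $n_gm$ zeros, which converge to those of the polynomial $D$ belonging to $\rho^g$. If $k\ge3$, zone 0 contains $k-2$ zeros, which converge to the numbers $2\omega_h$.

Surround the limiting zeros of each zone by fixed small circles that exclude $\mu=0$. Since $G_0$ vanishes at infinity, $G_0\equiv0$ is equivalent to

$$\frac1{2\pi \mathrm i}\oint\mu^l\,q^{-g}G_0(q^{-g}\mu)\,d\mu=0\tag{11}$$

for every zone $g$ and every $l\ge0$ less than the number of zeros in that zone.

We compute (11) as $q\to0$. The integrand without the factor $\mu^l$ is (9), evaluated with every exponent of $q$ in $r,v,u$ lowered by $g$, every exponent in $\delta,\theta$ lowered by $2g$, and $\omega_h$ replaced by $q^g\omega_h$. On the circles of zone $g$, the following hold.

- For later groups, $f\to m$ and $D\to1$. For earlier groups, $f\to0$.
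- If there is an earlier zone, then $1/\Delta\to0$.
- We have $\sigma\asymp q^p$. So $T$ is bounded, and $T\to1$ if $g<p$.
- There are at least two zones, so (4) gives $\eta=o(q^p)$. The term $2\eta f_0$ disappears.
- The term containing $u$ and $\theta$ disappears if $g<p$.
- Terms holomorphic inside the circles contribute nothing.

The remaining expressions are rational in $q$ and the unknowns, and are regular at $q=0$. Thus (11) extends smoothly to $q=0$, where it says that a certain polar part vanishes in each zone.

For $k\ge3$ we also need the limits of $\varphi^1$. Give the ends of the weights $\alpha_1,\alpha_2$ the value one. Let $x_1,x_2$ be the resulting values at roots 1 and 2, and $y_h$ the value at central node $h$. Denote the two weights at node $h$ by $w_{h1},w_{h2}$. Using the polynomials of branch $i$, the node equations give

$$f_i=\frac{F+\xi_i\psi_m}{D},\qquad x_i=\frac{(1+\lambda r_m\xi_i)\psi_m}{D},$$

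$$\xi_i=\sum_h\frac{w_{hi}(y_h-x_i)}{\lambda},\qquad y_h=\frac{w_{h1}x_1+w_{h2}x_2}{w_{h1}+w_{h2}-\lambda}.$$

In zone 0, the rescaled $r$ and $\delta$ tend to zero, so $x_i=1$ in the limit. In zone 1, the rescaled $\omega_h$ tend to zero. Differentiating in $\varepsilon$ gives, respectively,

$$\varphi^1\to\sum_h\frac{\kappa_h}{2\omega_h-\mu},\qquad\qquad \varphi^1\to\dot f[\hat\delta^1]-\frac{\psi_m^2}{\mu D^2}\sum_h\kappa_h.\tag{12}$$

### F. Solution of the Limiting Equations

We omit the hats. In each zone $g\ge1$, the symbols $F,D,R_i$ refer to $\rho^g$.

*Zone 0, for $k\ge3$.* The equation is

$$\frac1\mu\Big(nm+2+\sum_h\frac{2\omega_h}{2\omega_h-\mu}-N\prod_h\Big(1-\frac{\mu}{2\omega_h}\Big)^{-1}\Big)=2\sum_h\frac{\kappa_h}{2\omega_h-\mu}.$$

The left side has only simple poles, at the points $2\omega_h$, and vanishes at infinity. So this is a nonsingular linear system for the $\kappa_h$. Comparing the two sides at infinity gives $-2\sum\kappa_h=nm+2$.

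*Zones $1\le g<p$, and zone 1 when $n=2$.* The polar part, multiplied by $D^2$, is

$$2\frac{FD-mD^2}{\mu}-2v_gFD-2\mu\sum_j\delta_jF_j^2-X.$$

The term $X$ comes from $NT/\Delta$ or from (12). The table lists it, together with the equations on the $\psi_i^2$ coefficients given by Lemma 1.

| Case | $X$ | Equations | Solution |
|---|---|---|---|
| $g=1$, $k=2$ | $N(1-D^2)/\mu$ | $(2i-1-N)R_i=v_1$ | $R_i=1/(N+1-2i)$ |
| $g=1$, $k\ge3$ | $(nm+2)(\psi_m^2-D^2)/\mu$ | $(2i-1)R_i-(nm+2)R_m=v_1$ | $R_i=1/(2i-1)$ |
| $g>1$ | $0$ | $(2i-1)R_i=v_g$ | $R_i=1/(2i-1)$ |

The three solutions correspond to $v_g=-1$, $v_g=1-(nm+2)/(2m-1)$ and $v_g=1$. Each linear system is nonsingular, because $nm+2>2m-1$, and each solution has all $\rho_i\ne0$. As in Section V-D, the coefficients of $\mu F_j^2$ then determine $\delta$.

*Zone $p$, for $n\ge4$.* The polar part is

$$n_p\frac{f-m}{\mu}-(2+n_pf)\big(uf+\dot f[\theta]\big)-2\big(\dot f[\delta]+v_pf\big).\tag{13}$$

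Set $\theta=0$ and multiply by $D^2$. Lemma 1 gives

$$(2i-1)(R_i+u)=2mu+2(u+v_p)/n_p.$$

Choose $v_p$ to make the right side equal to one. This nonsingular system has the solution

$$\rho_i=\frac1{2i-1}-\frac1{2i+1}>0\quad(i<m),\qquad \rho_m=\frac1{2m-1}-u,\tag{14}$$

and $\delta$ is determined as before. We may prescribe $\rho_m$ freely through $u$.

For a triple, we must also check the Jacobian in $\theta$. Multiply (13) by $D^3$. Modulo $D$, its differential at the solution is

$$-3\mu F\sum_jF_j^2\,d\theta_j.$$

The polynomials $\mu F$ and $D$ are coprime. So, if $\rho_m$ avoids the finite set in Lemma 2, a tangent vector in the kernel has $d\theta=0$. The preceding calculation then shows that the whole vector is zero.

The zones are coupled in the limit only through the dependence of zone 1 on $\kappa$. The full limiting Jacobian is therefore block triangular and nonsingular. For small $q>0$, the implicit function theorem gives a solution of (11) with nonsingular Jacobian. The integrals in (11) are linear in the coefficients of $\Delta G_0$, so this solution is regular.

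### G. The Sign Condition

Return to the unscaled variables. As $q\to0$, we have $\eta\gamma\to0$, $\theta_m\alpha^2\to0$ and $\gamma\sim n_p\alpha$. Hence the left side of (10) has the sign of

$$-\eta\alpha(1+u\alpha)=-\eta\alpha^2(r^p_m+u).$$

In every case, $q^{-p}(r_m^p+u)\to1/(2m-1)>0$. It remains to arrange $\eta<0$, that is, $\sigma^{N-1}\det\Lambda<0$. For small $q$, the sign of $\sigma$ is that of $\sum_i1/\rho_i^p$.

- If $k\ge3$, take $\rho^p_m>0$. Changing the sign of $\omega_3$ changes the sign of $\det\Lambda$ and not that of $\sigma$. One of the two choices works, provided the $|\omega_h|$ were chosen distinct.
- If $k=2$ and $n$ is even, then $\det\Lambda>0$ and $N-1$ is odd. Take $\rho_m^p<0$ close to zero, so that $\sigma<0$.
- If $k=2$ and $n$ is odd, take $\rho^p_m<0$ with large modulus. By (14), $\det\Lambda<0$. If $m\ge2$, then $\sigma>0$. If $m=1$, then $N-1$ is even.

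Each choice allows an interval of values of $\rho_m^p$ when $n\ge4$, so the finite set of Lemma 2 can be avoided. Lemma 4 completes the proof of Theorem 1. ∎

## VI. TRANSIENT GROWTH

We now prove Theorem 2. Fix a branch. The entry of $W^t$ from a central node to its leaf is at least $1/(2N)$, so $t\ge m$.

Let $S$ be the principal submatrix of $W$ on this branch, and $A$ the principal submatrix on its nodes $1,\dots,\ell$. Both are symmetric and tridiagonal by Proposition 1. If a unit vector $x$ is supported on $1,\dots,\ell$, then $W^\ell x=S^\ell x$, because $2\ell\le m$. By Jensen's inequality,

$$|x^TAx|^\ell\le x^T|S|^\ell x\le\|S^\ell x\|\le K.$$

Thus $\|A\|\le\beta$, where $\beta=K^{1/\ell}\ge1$.

Let $Y_j$ be a simple random walk after $j$ steps, and $\mathcal T_l$ the Chebyshev polynomial of degree $l$. Carne's identity [12] is

$$(A/\beta)^j=\mathbb E\,\mathcal T_{|Y_j|}(A/\beta).$$

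Each matrix on the right has norm at most one, and its $(1,\ell)$ entry is zero unless $|Y_j|\ge\ell-1$. By Hoeffding's inequality, for $j<t$,

$$|(A^j)_{1\ell}|\le2\beta^t e^{-(\ell-1)^2/(2t)}.$$

Start the iteration from the unit vector at a central node. The first $\ell$ nodes of the branch start at zero and receive input only from node $\ell+1$. Therefore

$$\frac1{2N}\le x_1(t)=\sum_{j=0}^{t-1}(A^j)_{1\ell}\,W_{\ell,\ell+1}\,x_{\ell+1}(t-1-j)\le2t\,K^{2+t/\ell}e^{-(\ell-1)^2/(2t)}.$$

Taking logarithms gives (1). ∎

## VII. CONCLUSION

For KCS stars with two or at least four branches, constant real weights can compute the average exactly in finite time if and only if there are at least two central nodes. Every stable spectrum is then attainable, whatever the branch length.

The proof establishes existence. It gives the limiting branch weights explicitly, but no numerical thresholds for its small parameters. Theorem 2 shows that, for a fixed core and long branches, large intermediate states are unavoidable for any weights this fast.

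We have not settled $n=3$. Our construction needs a pair in the first group, and three branches cannot be divided into a pair and further groups of size two or three. It is also open whether (1) gives the right trade-off between time and transient size when $t$ lies between $m$ and $m^2$.

## APPENDIX A: PROOF OF LEMMA 1

The polynomials $\psi_j^2$ and $\lambda F_j^2$ have degrees $2j-2$ and $2j-1$, so they form a basis. Write $\equiv$ for equality modulo the span of the $\lambda F_j^2$.

By (2), $F_j\psi_{j+1}-F_{j-1}\psi_j=\psi_j^2-\lambda r_jF_j^2$. Summing gives

$$F_l\psi_{l+1}=\sum_{i\le l}(\psi_i^2-\lambda r_iF_i^2)\equiv\sum_{i\le l}\psi_i^2.\tag{15}$$

Next, $F_j^2-F_{j-1}^2=\psi_j^2+2F_{j-1}\psi_j$, so

$$F_l^2\equiv\sum_{i\le l}\big(2(l-i)+1\big)\psi_i^2.\tag{16}$$

Also,

$$\frac{\psi_l^2-\psi_{l+1}^2}{\lambda}=r_lF_l(2\psi_{l+1}+\lambda r_lF_l)\equiv2r_l\sum_{i\le l}\psi_i^2.\tag{17}$$

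Equations (15)–(17) with $l=m$, and the sum of (17) over $l$, give four of the five formulas. For the last one, the exact form of (15) yields

$$\frac{FD-mD^2}{\lambda}=\sum_{l=1}^m\Big(l\,\frac{\psi_l^2-\psi_{l+1}^2}{\lambda}-r_lF_l^2\Big)\equiv\sum_{l=1}^mr_l\sum_{i\le l}(2i-1)\psi_i^2.\qquad∎$$

## APPENDIX B: PROOF OF LEMMA 2

The determinant of the remainders modulo $D$ is a rational function of $r_m$. It suffices to show that it is nonzero at one complex value.

Running (2) backwards shows that $\psi_m$ and $\lambda F$ are coprime. Hence we can choose $r_m$ with $\operatorname{Im}(1/r_m)>0$ such that $D=\psi_m-\lambda r_mF$ has simple roots $x_1,\dots,x_m$. At each root $\psi_m\ne0$, and the eigenvalue equation for $\Lambda_r$ gives

$$\operatorname{Im}x_l\sum_{j\le m}|\psi_j(x_l)|^2=\operatorname{Im}(1/r_m)\,|\psi_m(x_l)|^2>0.$$

If independence fails, there is a nonzero vector $(t_l)$ with

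$$\sum_lt_lx_lF_j(x_l)^2=0\qquad(1\le j\le m).\tag{18}$$

Put $V_j(x,y)=xF_j(x)\psi_j(y)-yF_j(y)\psi_j(x)$ and $V_0=0$. By (2), $V_{j-1}$ is given by the same expression with $F_{j-1}$ in place of $F_j$. Multiplying $V_j-V_{j-1}$ by $V_j+V_{j-1}$ and summing, we obtain

$$\frac{V_m(x,y)^2}{x-y}=\sum_{j=1}^m\Big(x\,(F_j^2-F_{j-1}^2)(x)\,\psi_j(y)^2-y\,(F_j^2-F_{j-1}^2)(y)\,\psi_j(x)^2\Big).$$

Set $x=x_l$ and $y=\bar x_{l'}$, multiply by $t_l\bar t_{l'}$, and sum over $l,l'$. The right side vanishes by (18), since these polynomials have real coefficients. On the left,

$$V_m(x_l,\bar x_{l'})=(1/r_m-1/\bar r_m)\,\psi_m(x_l)\,\overline{\psi_m(x_{l'})}.$$

With $s_l=t_l\psi_m(x_l)^2$, it follows that

$$0=\sum_{l,l'}\frac{\mathrm i\,s_l\bar s_{l'}}{x_l-\bar x_{l'}}=\int_0^\infty\Big|\sum_ls_le^{\mathrm ix_lw}\Big|^2dw.$$

The exponentials are linearly independent, so all $s_l$ vanish. This contradicts $(t_l)\ne0$. ∎
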